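\documentclass[oneside,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\wto}{\stackrel{w}{\to}}

\begin{document}

\title[Zeros of Nested Polynomials and Their Derivatives]
{Linear Statistics of Zeros of Nested Polynomials and Their Derivatives:
A Sharp Bound on Average over the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 30C15, 60B10; secondary: 30D35, 60F05, 60G10}

\begin{abstract}
Let $Z_1,Z_2,\ldots$ be an arbitrary bounded sequence of complex numbers and let
$p_n(z)=(z-Z_1)\cdots(z-Z_n)$. We show that, on average over $n\le N$, the linear
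statistics of the zeros of $p_n$ and of $p_n^{(k)}$ differ by $O(k\log(2+N/k))$ for
compactly supported $C^2$ test functions. No randomness is assumed, the order is sharp,
and a local form of the bound holds for unbounded sequences. Consequently, if any sequence
has a limiting distribution and $k_n=o(n)$, then the zeros of $p_n^{(k_n)}$ have the same
limiting distribution along a set of degrees of density one. For a tight random sequence,
however dependent, central limit theorems at scale $\sqrt n$ for such test functions pass
to the derivatives of order $o(\sqrt n/\log n)$, again along a set of density one. For
stationary sequences satisfying non-recurrence conditions we obtain results along all
degrees. In particular, Kabluchko's theorem on critical points extends to every mixing
stationary sequence, but not to every ergodic one.
\end{abstract}

\maketitle

\section{Introduction}

Let $\{Z_j\}_{j=1}^\infty$ be a sequence of complex numbers, random or not, and consider
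the nested polynomials
\begin{equation}\label{pn}
p_n(z)=(z-Z_1)\cdots(z-Z_n),\qquad n=1,2,\ldots.
\end{equation}
For $1\le k\le n$, write $X^{n,k}_1,\ldots,X^{n,k}_{n-k}$ for the zeros of $p_n^{(k)}$.
Zeros are always counted with multiplicity. We compare the linear statistics
\[
L_n(f)=\sum_{j=1}^n f(Z_j),\qquad L_n^{(k)}(f)=\sum_{j=1}^{n-k}f(X_j^{n,k}),
\]
and, for $k<n$, the empirical measures
\[
\mu_n=\frac1n\sum_{j=1}^n\delta_{Z_j},\qquad
\mu_n^{(k)}=\frac1{n-k}\sum_{j=1}^{n-k}\delta_{X_j^{n,k}} .
\]
Weak convergence is denoted by $\wto$. For real zeros, interlacing gives
$L_n^{(k)}(f)-L_n(f)=O(k)$ for each $f\in C_c^2(\C)$. For complex zeros the difference can
be of order $n$ already when $k=1$, as $z^n-1$ shows.

Pemantle and Rivin \cite{pr} conjectured that such behavior disappears when the $Z_j$ are
independent and identically distributed (i.i.d.) with an arbitrary law $\mu$. Kabluchko
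\cite{k} proved this: $\mu_n^{(1)}\wto\mu$ in probability. Almost sure convergence is due
to Angst, Malicet and Poly \cite{amp}. Fixed orders $k$ were treated in \cite{blr,mv2} and
growing orders in \cite{mv1,anp}. Recently Zhu \cite{z} proved that
$\mu_n^{(k_n)}\wto\mu$ almost surely for every $\mu$ and every $k_n=o(n)$. As for
fluctuations, O'Rourke and Williams \cite{ow} showed that
$L_n^{(1)}(f)-L_n(f)=O(\log n)$ with high probability under growth and anti-concentration
hypotheses. They deduced a central limit theorem for i.i.d.\ zeros with a bounded density
and a finite mean.

Outside the i.i.d.\ setting, the law of large numbers is known for some matrix ensembles
and Coulomb gases \cite{or,blr}, and for random modifications of deterministic sequences
\cite{r,blr}. Deterministic theorems are available under conditions on the limit measure,
for example when the zeros are bounded and its support has connected complement \cite{t}.
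Reddy \cite[Example 1.9]{r} observed that the nested form \eqref{pn} does not suffice by
itself: there is a sequence, equidistributed on the unit circle, with $p_n(z)=z^n-1$
whenever $n$ is a power of $2$.

Hu and Chang \cite{hc} put forward a broader principle: any limit theorem for the linear
statistics of the zeros should pass to the derivatives, whatever the joint law of the
zeros. They formulated it for fixed $k$, zeros in a strip, and test functions that extend
holomorphically to a strip. (Their argument uses the identity
$\operatorname{Tr}e^{A+B}=\operatorname{Tr}e^Ae^B$, which is not valid for general
matrices. We do not use their results.) For smooth test functions on the plane, Reddy's
example rules out such a principle along all degrees.

We prove that for tight sequences the principle does hold along almost all degrees. The
reason is a deterministic inequality. Let $B_R=\{|z|\le R\}$, let $\mathcal F_R$ be the set
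of real $f\in C^2(\C)$ supported in $B_R$ with $|\Delta f|\le R^{-2}$, and put
\[
D_k(n;R)=\max_{1\le \ell\le\min(k,n)}\ \sup_{f\in\mathcal F_R}
\big|L_n^{(\ell)}(f)-L_n(f)\big| .
\]
The letters $C$ and $c$ denote positive absolute constants, which may change from line to
line.

\begin{theorem}\label{main}
Let $\{Z_j\}$ be any sequence of complex numbers, let $R>0$, and let $k,N\ge1$ be integers.
If $W$ is a set of $M$ degrees $n\le N$ such that $Z_n\in B_R$ for each $n\in W$, then
\begin{equation}\label{mainineq}
\sum_{n\in W}D_k(n;R)\le C\,kN\log\Big(2+\frac Mk\Big).
\end{equation}
In particular, if the whole sequence lies in $B_R$, then
\[
\frac1N\sum_{n=1}^N D_k(n;R)\le C\,k\log\Big(2+\frac Nk\Big).
\]
\end{theorem}

On average over the degree, every bounded complex sequence thus satisfies the interlacing
bound up to a logarithm. To derive limit theorems we use two assumptions.

\medskip
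{\bf A1}. The sequence is tight on average:
\[
\lim_{R\to\infty}\limsup_{N\to\infty}\frac1N\sum_{j=1}^N\PP(|Z_j|>R)=0 .
\]

{\bf A2}. The orders $1\le k_n\le n$ and the numbers $a_n>0$ are deterministic and, with
$K_n=\max_{j\le 2n}k_j$,
\[
\lim_{n\to\infty}\frac{K_n\log(2+n/K_n)}{a_n}=0 .
\]

For instance, {\bf A2} holds with $a_n=n$ when $k_n=o(n)$, and with $a_n=\sqrt n$ when
$k_n=o(\sqrt n/\log n)$. For a fixed order it only asks that $a_n/\log n\to\infty$.

\begin{theorem}\label{transfer}
{\rm(a)} Let $\{Z_j\}$ be any sequence of complex numbers such that $\mu_n\wto\mu$ for a
probability measure $\mu$ on $\C$, and let $1\le k_n=o(n)$. Then $\mu_n^{(k_n)}\wto\mu$
along a set of degrees of natural density one.

{\rm(b)} Let $\{Z_j\}$ be complex random variables with any joint law, and assume {\bf A1}
and {\bf A2}. There is a deterministic set $\mathcal N\subset\mathbb N$ of natural density
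one such that, for every $f\in C_c^2(\C)$,
\[
\frac{L_n^{(k_n)}(f)-L_n(f)}{a_n}\to0\quad\text{in probability as $n\to\infty$ in }\mathcal N .
\]
Hence, if $(L_n(f)-b_n)/a_n$ converges in distribution or in probability for some constants
$b_n$, then $(L_n^{(k_n)}(f)-b_n)/a_n$ converges along $\mathcal N$ in the same sense and
to the same limit.
\end{theorem}

For a stationary sequence, the exceptional degrees can be removed unless the sequence
returns very close to its starting point. Let $\mu$ be the law of $Z_1$ and $\mathcal A$
its set of atoms.

\medskip
{\bf A3}. For every $\varepsilon>0$,
$\ \PP\big(Z_1\notin\mathcal A,\ |Z_{n+1}-Z_1|\le e^{-\varepsilon n}\big)\to0$.

\smallskip
{\bf A4}. For some $\beta>0$, $\ n^2\,\PP\big(|Z_{n+1}-Z_1|\le n^{-\beta}\big)\to0$.

\begin{theorem}\label{stat}
Let $\{Z_j\}$ be a stationary sequence of complex random variables with marginal law $\mu$.

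{\rm(a)} If it is ergodic and satisfies {\bf A3}, then $\mu_n^{(k)}\wto\mu$ in probability
for each fixed $k$. This applies to every mixing stationary sequence, with no condition on
$\mu$ or on the rate of mixing.

{\rm(b)} If it satisfies {\bf A4}, then for every $f\in C_c^2(\C)$ and all deterministic
orders $1\le k_n\le n/4$ the sequence
\[
\frac{L_n^{(k_n)}(f)-L_n(f)}{k_n\log^2n},\qquad n\ge4,
\]
is tight.
\end{theorem}

The next proposition shows that \eqref{mainineq} and the scale in {\bf A2} are sharp, and
that {\bf A3} cannot be dropped. By the \emph{van der Corput sequence} we mean
$Z_{j+1}=\exp(2\pi i\sum_v\epsilon_v2^{-v-1})$, where $j=\sum_v\epsilon_v2^v$ is the binary
expansion of $j\ge0$. This is the sequence in Reddy's example.

\begin{proposition}\label{sharp}
{\rm(a)} For the van der Corput sequence and $8k\le M\le N$, there is a set $W$ of $M$
degrees $n\le N$ with $\sum_{n\in W}D_k(n;1)\ge c\,kN\log(2+M/k)$.

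{\rm(b)} There is an $f\in C_c^\infty(\C)$ such that, for the van der Corput sequence and
all $1\le k\le n$,
\[
L_n^{(k)}(f)-L_n(f)\ge k\log(n/k)-Ck .
\]
For i.i.d.\ uniform points on the unit circle and $t>0$, the same difference is at least
$\frac12k\log(n/k)-Ck-t$ with probability at least $1-e^{-2t}$.

{\rm(c)} Let $Z_j=e^{2\pi i(\theta+j\alpha)}$, with $\alpha$ irrational and $\theta$ uniform
on $[0,1]$. For this ergodic sequence, $\mu_n^{(1)}\wto\mu$ in probability if and only if
{\bf A3} holds, that is, if and only if
$n^{-1}\log\operatorname{dist}(n\alpha,\mathbb Z)\to0$.
\end{proposition}

\begin{remark}
Suppose that the sequence lies in $B_R$ and let $0<\varepsilon\le1$. By \eqref{mainineq},
at most $Ck\varepsilon^{-1}\log(2/\varepsilon)$ degrees $n\in(N/2,N]$ satisfy
$D_k(n;R)\ge\varepsilon n$. For fixed $k$ and $\varepsilon$ there are therefore only
$O(\log N)$ such degrees up to $N$. So no bounded sequence fails essentially more often
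than Reddy's example does.
\end{remark}

\begin{remark}
Theorem \ref{stat}(a) contains Kabluchko's theorem and \cite[Theorem 1.1]{blr}. Assumption
{\bf A4} holds for i.i.d.\ zeros with a bounded density, for Diophantine rotations, and for
$Z_j=e^{2\pi i2^j\theta}$ with $\theta$ uniform. Our theorems do not contain the almost sure
results of \cite{amp,mv2,anp,z}, which use independence and hold along all degrees.
\end{remark}

Like \cite{k} and its successors, we study $\log|p_n^{(k)}/p_n|$. Where this quotient is very
small, $p_n$ is locally close to a polynomial of degree less than $k$, a fact also used by
Zhu \cite{z}. We show that two polynomials with most of their zeros in common cannot both
have this property to high accuracy, provided that their remaining zeros are suitably
placed. A related comparison, for finitely many changed zeros, appears in
\cite[Lemma 4.3]{blr}. The sharp bound needs a second ingredient, which limits the number of
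places where a family of nested products is well approximated by rational functions of low
degree.

Section 2 contains these estimates. The theorems and the proposition are proved in
Section 3.

\section{A comparison inequality}

Write $\D=B_1$, $\log^\pm x=\max(0,\pm\log x)$ and $\|F\|_{z,r}=\max_{|t-z|\le r}|F(t)|$.
Integrals over plane sets are taken with respect to area, and $|E|$ is the area of $E$. For
a nonzero polynomial $P$ and $1\le\ell\le\deg P$, put
\[
S_P(z)=\sum_{P(w)=0}\frac1{|z-w|},\qquad
g_{P,\ell}=\frac{P^{(\ell)}}{\ell!\,P},\qquad h_{P,\ell}=\log^-|g_{P,\ell}| .
\]
If $P$ is constant, we set $h_{P,\ell}=+\infty$ and $S_{P^{(\ell)}}=0$ for all $\ell\ge1$.
Green's formula gives
\begin{equation}\label{green}
L_n^{(\ell)}(f)-L_n(f)=\frac1{2\pi}\int_\C\Delta f\,\log|g_{p_n,\ell}|,
\qquad f\in C_c^2(\C).
\end{equation}

We record three elementary estimates. Among sets of given area, the integral of $1/|z-w|$ is
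largest on a disc centered at $w$. Hence
\begin{equation}\label{Sint}
\int_ES_P\le2\sqrt{\pi|E|}\,\deg P .
\end{equation}
Next let $P(z+w)=\sum_jc_jw^j$, $0\le\ell\le\deg P$ and $c_\ell\neq0$. Factoring
$P^{(\ell)}$ shows that the coefficients of $P^{(\ell)}(z+w)/P^{(\ell)}(z)$ are dominated by
those of $\exp(wS_{P^{(\ell)}}(z))$. Thus
$|c_{\ell+j}|\le|c_\ell|S_{P^{(\ell)}}(z)^j\,\ell!/(\ell+j)!$, and
\begin{equation}\label{tail}
\sum_{j\ge\ell}|c_j|r^j\le|c_\ell|\,r^\ell\exp\big(rS_{P^{(\ell)}}(z)\big),\qquad r>0 .
\end{equation}
Finally, \eqref{tail} at order zero gives $|g_{P,\ell}(z)|r^\ell\le e^{rS_P(z)}$. Taking
$r=(e+S_P(z)/\ell)^{-1}$ and using Jensen's inequality and \eqref{Sint}, we obtain
\begin{equation}\label{plus}
\int_\D\log^+|g_{P,\ell}|\le2\ell\int_\D\log\Big(e+\frac{S_P}\ell\Big)
\le C\ell\log\Big(2+\frac{\deg P}\ell\Big).
\end{equation}
Note that $x\log(2+N/x)$ is increasing in $x>0$. It remains to control the negative part
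$h_{P,\ell}$, and for this we compare two polynomials.

\begin{lemma}\label{compare}
Let $m\ge k$ and $0<\delta\le1$. Let $P=UQ$ and $\tilde P=U\tilde Q$ be nonzero polynomials
with $\deg Q,\deg\tilde Q\le m$. Assume that $\tilde Q$ has $k$ zeros in $\D$ whose distance
from every zero of $Q$ is at least $\delta$. Let $1\le\ell,\tilde\ell\le k$, with
$\ell\le\deg P$ unless $P$ is constant. Let $z\in\D$, and let $S<\infty$ be an upper bound
for the values of $S_P$, $S_{\tilde P}$, $S_{P^{(\ell)}}$ and $S_{\tilde P^{(\tilde\ell)}}$
at $z$. Put $h=\min\{h_{P,\ell}(z),h_{\tilde P,\tilde\ell}(z)\}$.

Then there are polynomials $A,\tilde A$ of degree less than $k$ such that
$F=A\tilde Q-\tilde AQ$ is nonzero and, for $0<\rho\le1$,
\begin{equation}\label{fine}
h\le Cm\log\frac2\delta+2\rho S+\sum_{F(w)=0}\log^-\max(\rho,|w-z|).
\end{equation}
In particular,
\begin{equation}\label{crude}
h\le Cm\log\frac2{\delta\rho}+2\rho S .
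\end{equation}
\end{lemma}

\begin{proof}
Normalize so that $U(z)=Q(z)=\tilde Q(z)=1$. Let $A$ and $\tilde A$ be the Taylor polynomials
at $z$ of $P$ and $\tilde P$, of orders $\ell-1$ and $\tilde\ell-1$ respectively.

We first bound $F$ from below. Let $x_1,\ldots,x_k$ be the given zeros of $\tilde Q$, let
$\omega(t)=\prod_j(t-x_j)$, and let $V$ be the union of the discs of radius $\delta/2$
centered at the $x_j$. Since $\deg\tilde A<k$, Hermite's interpolation formula gives
\[
1=\tilde A(z)=\frac1{2\pi i}\oint_{\partial V}\frac{\tilde A(t)}{\omega(t)}\,
\frac{\omega(t)-\omega(z)}{t-z}\,dt .
\]
The function $A\tilde Q/(Q\omega)$ is holomorphic near $\overline V$. We may therefore replace
$\tilde A$ by $-F/Q$ in the integral. On $\partial V$ we have $|t|\le3/2$, $|t-z|\le5/2$ and
$|\omega(t)|\ge(\delta/2)^k$, and the difference quotient of $\omega$ is at most
$k(5/2)^{k-1}$ in modulus. Each zero $y$ of $Q$ satisfies $|t-y|\ge\delta/2$, hence
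$|t-y|/|z-y|\ge\delta/6$. So $|Q(t)|\ge(\delta/6)^m$. The length of $\partial V$ is at most
$\pi k\delta$. Together these bounds give
\begin{equation}\label{lower}
\|F\|_{z,3}\ge k^{-2}(\delta/5)^k(\delta/6)^m\ge(\delta/20)^{2m}.
\end{equation}
In particular $F\ne0$.

For the upper bound we may assume that $h>0$. By \eqref{tail}, both $|P-A|$ and
$|\tilde P-\tilde A|$ are at most $e^{-h+\rho S}$ on $\{|t-z|\le\rho\}$, while $|Q|$ and
$|\tilde Q|$ are at most $e^{\rho S}$ there. Since $P\tilde Q=\tilde PQ$, we have
$F=(A-P)\tilde Q-(\tilde A-\tilde P)Q$, and so
\begin{equation}\label{upper}
\|F\|_{z,\rho}\le2e^{-h+2\rho S}.
\end{equation}
Finally, $\deg F\le2m$. Factoring $F$ and using Jensen's formula on the smaller circle, we get
\[
\frac{\|F\|_{z,3}}{\|F\|_{z,\rho}}\le\prod_{F(w)=0}\frac{3+|w-z|}{\max(\rho,|w-z|)}
\le4^{2m}\exp\sum_{F(w)=0}\log^-\max(\rho,|w-z|).
\]
With \eqref{lower} and \eqref{upper} this proves \eqref{fine}. Bounding each term of the sum
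by $\log(1/\rho)$ gives \eqref{crude}.
\end{proof}

Using only \eqref{crude} would cost an extra logarithm in Theorem \ref{main}. To avoid this,
we show that for most $z$ no polynomial $F$ that can occur in \eqref{fine} has many zeros
near $z$. We need a quantitative form of the classical fact that a cluster of zeros forces
zeros of the derivatives nearby (see Kakeya's theorem in \cite{m}).

\begin{lemma}\label{cluster}
Suppose that a nonzero polynomial $F$ has at least $d\ge1$ zeros in $\{|t-z|\le r\}$, and let
$0\le\ell\le d/2$. Then $S_{F^{(\ell)}}(z)\ge d/(30r)$.
\end{lemma}

\begin{proof}
We may assume that $S=S_{F^{(\ell)}}(z)$ is finite. Dividing out $d$ of the zeros and applying
the maximum principle gives $\|F\|_{z,17r}\ge8^d\|F\|_{z,r}$. On the other hand, Cauchy's
estimates and \eqref{tail} give
\[
\frac{\|F\|_{z,17r}}{\|F\|_{z,r}}\le\sum_{j<\ell}17^j+17^\ell e^{17rS}
\le\frac{17}{16}\,17^{d/2}e^{17rS}.
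\]
Hence $17rS\ge d\log(8/\sqrt{17})-\log(17/16)\ge0.6\,d$.
\end{proof}

In the next proof, several approximants are removed at once by one differential operator. This
device goes back to Chuang's work on small functions in Nevanlinna theory \cite{c}.

\begin{lemma}\label{wells}
Let $m\ge k$. Let $\mathcal P$ be a finite family of monic polynomials, totally ordered by
divisibility, whose degrees lie in an interval of length $m$. Let $\mathcal V$ be the set of
nonzero polynomials of the form
\[
A\,\tilde P/P-\tilde A,\qquad P,\tilde P\in\mathcal P,\quad P\mid\tilde P,\quad
\deg A,\deg\tilde A<k .
\]
Let $d$ be an integer with $64\,m^{2/3}k^{1/3}\le d\le2m$. Denote by $r_d(z)\in[0,\infty]$ the
infimum of those $r$ for which some $F\in\mathcal V$ has at least $d$ zeros in
$\{|t-z|<r\}$. Then
\begin{equation}\label{wellint}
\int_\D\log^-r_d\le C\log\frac{4m}d .
\end{equation}
\end{lemma}

\begin{proof}
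For $r>0$ the set $E_r=\{r_d<r\}$ is open. We claim that
\begin{equation}\label{area}
|E_r|\le C(m/d)^8r^2 .
\end{equation}
This suffices, because the integral in \eqref{wellint} is at most
$\int_0^\infty\min(\pi,|E_{e^{-t}}|)\,dt$.

Put
\[
s=\lfloor(120m/d)^2\rfloor+1,\qquad\kappa=\frac d{9s},\qquad\ell=\lfloor d/2\rfloor .
\]
Since $s\le2(120m/d)^2$, we have $\kappa\ge d^3/(64^3m^2)\ge k$. Also
$3\kappa s=d/3\le\ell$.

Cut the interval of degrees into at most $m/\kappa+1$ pieces of length at most $\kappa$.
Classify the pairs $P\mid\tilde P$ according to the pieces containing their degrees. There are
at most $C(m/d)^6$ classes. For each class there is one polynomial $Q$, of degree at most $m$,
such that every quotient $\tilde P/P$ in the class is $Q$ times a polynomial of degree at most
$2\kappa$. Indeed, if the two pieces coincide, take $Q=1$. Otherwise divide the first member of
$\mathcal P$ in the later piece by the last member in the earlier piece.

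Suppose that $z_1,\ldots,z_s\in E_r$ are at mutual distances at least $2r$, and that the
corresponding polynomials $F_1,\ldots,F_s\in\mathcal V$ come from the same class. Then
\[
F_j=T_jQ-\tilde A_j,\qquad\deg T_j\le3\kappa,\quad\deg\tilde A_j<\kappa .
\]
Here $T_j\ne0$, since $\deg F_j\ge d>\kappa$. Let $T=T_1\cdots T_s$. The nonzero polynomial
$F_jT/T_j$ has at least $d$ zeros within distance $r$ of $z_j$. It differs from $TQ$ by a
polynomial of degree less than $3\kappa s\le\ell$. Thus all $s$ polynomials $F_jT/T_j$ have the
same $\ell$th derivative
\[
G=(TQ)^{(\ell)},\qquad G\ne0,\quad\deg G\le m .
\]
By Lemma \ref{cluster} with radius $2r$, we have $S_G\ge d/(60r)$ on each of the $s$ disjoint
discs $\{|z-z_j|<r\}$. Integrating over their union and using \eqref{Sint}, we find
\[
s\pi r^2\cdot\frac d{60r}\le2\pi r\sqrt s\,m .
\]
This says that $s\le(120m/d)^2$, contrary to the choice of $s$.

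Consequently every $2r$-separated subset of $E_r$ has at most $Cs(m/d)^6\le C(m/d)^8$ points.
The discs of radius $2r$ about a maximal such subset cover $E_r$, which proves \eqref{area}.
\end{proof}

We now add up the comparisons along a chain of polynomials.

\begin{proposition}\label{chain}
Let $1=P_0,P_1,\ldots,P_q$ be monic polynomials of degree at most $N$. Assume that each
$P_i/P_{i-1}$ is a polynomial with at least $k$ zeros in $\D$. Then, for any orders
$1\le\ell_i\le k$,
\[
\sum_{i=1}^q\int_\D\big|\log|g_{P_i,\ell_i}|\big|\le CN\log(2q).
\]
\end{proposition}

\begin{proof}
Put $m_0=N/q$, and note that $m_0\ge k$. By \eqref{plus}, the positive parts contribute at most
$Cqm_0\log(2+N/m_0)\le CN\log(2q)$.

For the negative parts, write $h_i=h_{P_i,\ell_i}$ and $h_0=+\infty$, and define
\[
S=\sum_{i=1}^q\big(S_{P_i}+S_{P_i^{(\ell_i)}}\big),\qquad
\lambda=\log\Big(e+\frac S{m_0}\Big).
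\]
We ignore the finitely many points where $S=\infty$. By \eqref{Sint} and Jensen's inequality,
\begin{equation}\label{lambda}
\int_\D\lambda\le\pi\log(e+4q^2)\le C\log(2q).
\end{equation}

Let $J$ be an interval of length $m\ge m_0$. Let $H_J(z)$ be the second largest of the numbers
$h_i(z)$, $0\le i\le q$, with $\deg P_i\in J$, and put $H_J=0$ if there are fewer than two.
Apply Lemma \ref{compare} to the indices $i<j$ giving the two largest values, with
\[
U=P_i,\quad Q=1,\quad\tilde Q=P_j/P_i,\quad\delta=1,\quad\rho=e^{-\lambda(z)} .
\]
Then $\rho S(z)\le m_0$. The resulting $F$ belongs to the set $\mathcal V$ of Lemma \ref{wells}
for the family $\{P_i:\deg P_i\in J\}$. Its $d$th nearest zero contributes at most $\lambda(z)$
to the sum in \eqref{fine}. If $d\ge d_0:=64\,m^{2/3}k^{1/3}$, it also contributes at most
$\log^-r_d(z)$. Therefore
\[
H_J\le Cm+d_0\lambda+\sum_{d_0\le d\le2m}\log^-r_d\qquad\text{on }\D .
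\]
Since $\sum_{1\le d\le2m}\log(4m/d)\le Cm$, estimates \eqref{wellint} and \eqref{lambda} give
\begin{equation}\label{HJ}
\int_\D H_J\le Cm\Big[1+\Big(\frac{m_0}m\Big)^{1/3}\log(2q)\Big].
\end{equation}

Bisect $[0,2N)$ repeatedly into half-open intervals, and stop when their length lies in
$[m_0,2m_0)$. There are at most $1+\log_2(2q)$ generations. Call the intervals of the last
generation terminal. Let $\nu_J$ be the number of indices $i$ with $\deg P_i\in J$. Let
$\Sigma_J(z)$ be the sum of the corresponding $h_i(z)$, with one largest term omitted. For
terminal $J$ we use $\Sigma_J\le\nu_JH_J$. If $J$ has halves $J'$ and $J''$, then
$\Sigma_J\le\Sigma_{J'}+\Sigma_{J''}+H_J$. For $J=[0,2N)$ the omitted term is $h_0$. Hence
\[
\sum_{i=1}^qh_i\le\sum_{J\text{ not terminal}}H_J+\sum_{J\text{ terminal}}\nu_JH_J .
\]
By \eqref{HJ}, the integral of the last sum is at most $C(q+1)m_0\log(2q)\le CN\log(2q)$. In
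the other sum, the generation of length $m$ has $2N/m$ intervals and contributes at most
$CN[1+(m_0/m)^{1/3}\log(2q)]$. The numbers $(m_0/m)^{1/3}$ form a geometric progression bounded
by $1$. So the total over all generations is again at most $CN\log(2q)$.
\end{proof}

\section{Proofs and concluding remarks}

\begin{proof}[Proof of Theorem \ref{main}]
By scaling we may take $R=1$. The maximum principle gives $|f|\le1/4$ for $f\in\mathcal F_1$,
so that $D_k(n;1)\le N$ for $n\le N$. Write $W=\{n_1<\cdots<n_M\}$. The degrees $n_i$ with
$i<k$ contribute at most $kN$.

Divide the indices $k\le i\le M$ into residue classes modulo $k$. Each class has at most $M/k$
members. For $i\ge k$ the polynomial $p_{n_i}$ has at least $k$ zeros in $\D$, and
$p_{n_{i+k}}/p_{n_i}$ has the zeros $Z_{n_{i+1}},\ldots,Z_{n_{i+k}}\in\D$. Thus each nonempty
class gives a chain as in Proposition \ref{chain}. For each of its members, choose the order
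$\ell$ attaining the maximum in the definition of $D_k$. By \eqref{green}, the class contributes
at most $CN\log(2M/k)$. Summing over the at most $k$ classes gives \eqref{mainineq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{transfer}]
We prove (b) first. Given $N$, let $k=\max_{j\le N}k_j$. For $N/2<n\le N$ we have
$k_n\le k\le K_n$, and hence
\[
k\log(2+N/k)\le2K_n\log(2+n/K_n)\le\eta_Na_n ,
\]
where $\eta_N\to0$ by {\bf A2}. If $R'\ge R$, then $D_k(n;R)\le(R'/R)^2D_k(n;R')$. Apply
Theorem \ref{main} with radius $R'$ to each sample sequence. This gives
\[
\sum_{N/2<n\le N}\min\Big(1,\frac{D_{k_n}(n;R)}{a_n}\Big)
\le\#\{n\le N:|Z_n|>R'\}+C(R'/R)^2\eta_NN .
\]
Take expectations, divide by $N$, and let first $N$ and then $R'$ tend to infinity. By {\bf A1},
the bounded nonnegative sequence
\[
e_n=\sum_{R=1}^\infty2^{-R}\,\EE\min\Big(1,\frac{D_{k_n}(n;R)}{a_n}\Big)
\]
satisfies $\sum_{N/2<n\le N}e_n=o(N)$. Its Ces\`aro means therefore tend to zero. By the
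Koopman--von Neumann lemma, $e_n\to0$ along a set $\mathcal N$ of density one. Every real
$f\in C_c^2(\C)$ is a multiple of an element of $\mathcal F_R$ for some integer $R$, so (b)
follows.

For (a), regard the sequence as a degenerate random one and take $a_n=n$. Weak convergence of
$\mu_n$ implies {\bf A1}, and $k_n=o(n)$ implies {\bf A2}. Hence
$\int f\,d\mu_n^{(k_n)}\to\int f\,d\mu$ along $\mathcal N$ for all $f\in C_c^2(\C)$. Since $\mu$
is a probability measure, this gives weak convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stat}]
We begin with an estimate for $I_n=\int_\D h_{p_n,k}$ that holds for any stationary sequence.
Let $b\ge k$ and $q\ge1$ be integers with $qb\le n/2$, and let $0<\delta\le1$. The polynomials
\[
P_i(z)=\prod_{j=ib+1}^{ib+n}(z-Z_j),\qquad0\le i<q,
\]
all have the law of $p_n$. Call $i$ \emph{admissible} if at least $k$ of
$Z_{ib+1},\ldots,Z_{ib+b}$ lie in $\D$ and are at distance at least $\delta$ from each of
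$Z_{n+1},\ldots,Z_{n+qb}$. Put $h_i=h_{P_i,k}$ and $S=\sum_i(S_{P_i}+S_{P_i^{(k)}})$. Then
$\int_\D S\le4\pi qn$.

Let $i$ be admissible. Comparing $P_i$ with the constant $1$ by \eqref{crude}, with $m=n$,
separation $1$ and $\rho=(e+S/n)^{-1}$, gives
\begin{equation}\label{top}
h_i\le Cn\log(e+S/n).
\end{equation}
For $i<i'<q$, apply \eqref{crude} with $\rho=(e+S)^{-1}$, $\tilde P=P_i$, $P=P_{i'}$ and
\[
\tilde Q(z)=\prod_{ib<j\le i'b}(z-Z_j),\qquad Q(z)=\prod_{ib<j\le i'b}(z-Z_{n+j}).
\]
It gives
\begin{equation}\label{pair}
\min(h_i,h_{i'})\le C(i'-i)\,b\log\frac{e+S}\delta .
\end{equation}
Among any $u\ge2$ indices, two differ by at most $q/(u-1)$. So at almost every point of $\D$,
the $u$th largest admissible $h_i$ is at most $Cqb(u-1)^{-1}\log((e+S)/\delta)$ by
\eqref{pair}. The largest is bounded by \eqref{top}. Summing and integrating, we obtain
\[
\sum_{i\text{ admissible}}\int_\D h_i\le C\log(2q)\Big[n+qb\log\frac{2n}\delta\Big].
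\]
By stationarity and Markov's inequality, for every $T>0$,
\begin{equation}\label{statineq}
\PP(I_n>T)\le\max_i\PP(i\text{ is not admissible})
+\frac{C\log(2q)}T\Big[\frac nq+b\log\frac{2n}\delta\Big].
\end{equation}
Both {\bf A3} and {\bf A4} are preserved when the sequence is multiplied by a nonzero constant,
after increasing $\beta$ if necessary. We may therefore rescale in what follows.

(a) The ergodic theorem gives $\mu_n\wto\mu$ almost surely. Suppose first that $\mu$ is purely
atomic. Almost surely each atom $x$ is a zero of $p_n$ of multiplicity $(\mu(\{x\})+o(1))n$. The
same then holds for $p_n^{(k)}$, and the assertion follows.

Otherwise fix $f\in C_c^2(\C)$, and rescale so that $f$ is supported in $\D$ and
$\mu(\D\setminus\mathcal A)>0$. Given $\eta>0$, choose $b\ge k$ so large that, with probability
at least $1-\eta$, at least $k$ of $Z_1,\ldots,Z_b$ lie in $\D\setminus\mathcal A$. This is
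possible by ergodicity. Fix $q$ and $\gamma>0$, and take $\delta=e^{-\gamma n}$. Admissibility
involves a bounded number of pairs, each at lag $n+O(1)$. By {\bf A3}, each $i$ is admissible
with probability at least $1-\eta-o(1)$. So \eqref{statineq} gives
\[
\limsup_{n\to\infty}\PP(I_n>\varepsilon n)\le\eta+\frac{C\log(2q)}\varepsilon
\Big(\frac1q+b\gamma\Big).
\]
Let $\gamma\to0$, then $q\to\infty$, then $\eta\to0$. We find that $I_n/n\to0$ in probability.
By \eqref{green} and \eqref{plus}, $(L_n^{(k)}(f)-L_n(f))/n\to0$ in probability, as required.

A mixing sequence is ergodic. Moreover, the measures
$\PP(Z_1\notin\mathcal A,\,(Z_1,Z_{n+1})\in\cdot\,)$ converge on all Borel rectangles, and hence
weakly, to $\mu|_{\C\setminus\mathcal A}\otimes\mu$. This limit gives no mass to the diagonal.
The portmanteau theorem, applied to the closed sets $\{|x-y|\le r\}$ with $r\downarrow0$, gives
{\bf A3}.

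(b) Given $f$ and $\eta>0$, rescale so that $f$ is supported in $\D$ and
$\PP(|Z_1|>1)\le\eta/2$. Take
\[
k=k_n,\qquad b=2k,\qquad q=\lfloor n/(4k)\rfloor,\qquad\delta=(2n)^{-\beta}.
\]
By Markov's inequality, a block of $2k$ terms has fewer than $k$ points in $\D$ with probability
at most $\eta$. There are at most $n^2$ pairs $(Z_j,Z_{n+j'})$ with $1\le j,j'\le qb$, and their
lags lie between $n/2$ and $3n/2$. By {\bf A4}, the probability that one of these pairs is at
distance less than $\delta$ tends to zero. As $n/q\le8k$, \eqref{statineq} gives
\[
\limsup_{n\to\infty}\PP\big(I_n>t\,k_n\log^2n\big)\le\eta+\frac{C(1+\beta)}t .
\]
Together with \eqref{green} and \eqref{plus}, this proves tightness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
In the van der Corput sequence, the points $Z_j$ with $a2^v<j\le(a+1)2^v$ are the $2^v$th roots
of a number of modulus one. If $n=\sum_v\epsilon_v2^v$, it follows that
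\begin{equation}\label{vdc}
p_n(z)=\prod_{v:\,\epsilon_v=1}\big(z^{2^v}-c_{n,v}\big),\qquad|c_{n,v}|=1 .
\end{equation}

(a) Consider the integers $v$ with $2kN/M\le2^v\le N/2$. There are at least
$\lfloor\log_2(M/4k)\rfloor\ge1$ of them, and each satisfies $2^v\ge2k$. For each one, take the
degrees
\[
n=a2^v+b,\qquad a\ge1\text{ odd},\quad(a+1)2^v\le N,\quad0\le b<k .
\]
Their number is between $kN2^{-v-2}$ and $kN2^{-v-1}$. Different $v$ give different degrees, and
the total number is at most $M$.

For such $n$, \eqref{vdc} writes $p_n$ as a polynomial in $z^{2^v}$ times a polynomial of degree
$b<k$. Hence $p_n^{(k)}$ vanishes at the origin to order at least $2^v-k\ge2^{v-1}$. Fix a
nonnegative $f\in\mathcal F_1$ with $f(0)>0$. Since $L_n(f)=0$, we get $D_k(n;1)\ge c2^v$. So
each $v$ contributes at least $ckN$. Adding arbitrary degrees until there are $M$ completes the
proof.

(b) Let $\sigma_0$ and $\sigma_1$ be smooth radial probability densities, supported in
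$\{|z|<1/2\}$ and $\{1<|z|<2\}$ respectively. Let $f$ be the convolution of $\log|z|$ with
$\sigma_1-\sigma_0$. It is smooth and vanishes for $|z|\ge2$. With $g=g_{p_n,k}$, \eqref{green}
reads
\[
L_n^{(k)}(f)-L_n(f)=\int(\sigma_1-\sigma_0)\log|g| .
\]
Suppose that all $Z_j$ lie on the unit circle. By the Gauss--Lucas theorem and Jensen's formula,
the mean of $\log|g|$ on $\{|z|=r\}$, $r>1$, is $\log\binom nk-k\log r$. Thus
\begin{equation}\label{radial}
L_n^{(k)}(f)-L_n(f)\ge\log\binom nk-k\log2-\int\sigma_0\log|g| .
\end{equation}
For the van der Corput sequence, \eqref{vdc} gives $c\le|p_n|\le C$ on $B_{3/4}$. Cauchy's
estimate then gives $|g|\le C4^k$ on $B_{1/2}$. Since $\binom nk\ge(n/k)^k$, the first assertion
follows.

For i.i.d.\ uniform points and $z\in B_{1/2}$, the variables $1/(z-Z_j)$ are independent,
centered and bounded by $2$. Their $k$th elementary symmetric function is $g(z)$, so
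$\EE|g(z)|^2\le4^k\binom nk$. By Markov's inequality,
$\int\sigma_0|g|^2\le e^{2t}4^k\binom nk$ with probability at least $1-e^{-2t}$. Jensen's
inequality and \eqref{radial} give the second assertion.

(c) The distance $|Z_{n+1}-Z_1|$ is deterministic and comparable to
$\operatorname{dist}(n\alpha,\mathbb Z)$, so the two conditions are equivalent. They are
sufficient by Theorem \ref{stat}(a).

If they fail, there are $\varepsilon>0$ and infinitely many pairs $(n,a)$ with
$|n\alpha-a|\le e^{-\varepsilon n}$. Dividing out a common factor preserves this inequality.
Since $\alpha$ is irrational, we may thus assume that $\gcd(a,n)=1$ and $n\to\infty$. Then
$Z_1,\ldots,Z_n$ lie within $2\pi e^{-\varepsilon n}$ of the respective vertices of a regular
$n$-gon on the unit circle. Therefore
\[
|p_n'/p_n|\le Cn\big(2^{-n}+e^{-\varepsilon n}\big)\quad\text{on }B_{1/2}.
\]
By \eqref{radial}, $(L_n^{(1)}(f)-L_n(f))/n$ is bounded below by a positive constant for all
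large $n$ in this subsequence, uniformly in $\theta$. As $\mu_n\wto\mu$, the measures
$\mu_n^{(1)}$ do not converge to $\mu$ in probability.
\end{proof}

\begin{remark}
Theorem \ref{main} also says something about polynomials that are not nested, such as those with
random coefficients or the characteristic polynomials of random matrices. Let $p$ be any
polynomial of degree $n$ with at least $M$ zeros in $B_R$. List $M$ such zeros last, in any
order, and delete the last $j$, with $j$ uniform on $\{0,\ldots,M-1\}$. Then
\[
\frac1n\,\EE\,D_k(n-j;R)\le C\,\frac kM\log\Big(2+\frac Mk\Big),
\]
which tends to zero as soon as $M/k\to\infty$. Compare \cite[Theorem 1.5]{blr}, where one
uniformly chosen zero is deleted, $k=1$, and the limit measure has no atoms.
\end{remark}

\begin{remark}
By Proposition \ref{sharp}(b), for fixed $k$ the factor $\log^2n$ in Theorem \ref{stat}(b) cannot
be replaced by $o(\log n)$. We do not know whether $\log n$ suffices there. The shifted
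polynomials in that proof do not divide one another, so Lemma \ref{wells} does not apply to them.
\end{remark}

\end{document}
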